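# Delay-Optimal Routing of a Single Overlay Flow Is Undecidable with Unbounded Buffers and EXPTIME-Complete with Finite Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to meet a bound on average delay when an overlay controls only the ingress link of each packet. We use the slotted model of Singh and Modiano with a single flow, a known static FIFO underlay, and ingress links that forward each packet in its arrival slot. With unbounded buffers, it is undecidable whether a given rational bound can be met. This holds even when arrivals and capacities are constant, every route has at most two underlay links, and no underlay link is more than half utilized. On one fixed network of this kind, no optimal stationary policy is computable. With finite buffers the problem is EXPTIME-complete, and approximating the optimum within an inverse-polynomial error is PSPACE-hard. The classical lower bounds for queueing networks use several traffic classes and sequencing among them. Ours use neither.

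## 1 Introduction

An overlay node has little control over the network beneath it. It selects the link on which a packet enters the underlay, and the underlay's fixed rules do the rest. Singh and Modiano [1] ask how to use this control to keep the average queue length, and hence the average delay, below a bound $B$. For underlays that share capacity statically, they decompose the problem into one problem per flow and apply Q-learning to each.

The efficiency of this approach depends on the single-flow problem, about which [1] leaves two questions. The operator must supply an achievable $B$ [1, Remark 1]. Also, the learning cost grows exponentially with the number of links, for which function approximation is suggested [1, Section 4.1].

There is reason to expect the single-flow problem to be easy. Packets are interchangeable, no link makes a scheduling decision, and every queue has the same holding cost. We show that it is nevertheless as hard as the halting problem when buffers are unbounded, and provably intractable when they are finite.

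### 1.1 Previous Works

Some single-class routing problems have simple solutions. Joining the shortest queue is optimal for identical exponential servers [2]. When link delays do not depend on congestion, routes can be learned with regret polynomial in the network size [3].

The closest lower bound is due to Papadimitriou and Tsitsiklis [4]. They prove that optimal control of closed multiclass networks is EXPTIME-complete, with a controller that acts at the servers inside the network. Gamarnik [5] and Gamarnik and Katz [6] prove that the stability of a multiclass system under a given priority policy is undecidable. There the policy is part of the input and helps to carry out the simulation. Recent hardness results for stochastic scheduling on parallel machines [7] concern the order in which distinct jobs are run. None of these mechanisms is available to an overlay with one flow.

Several of our tools are borrowed.

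- Queues serve as counters, as in [5], [6].
- One player claims the result of a zero test and the other may challenge it. This is a standard device for games on counter systems, in the spirit of Jančar [8].
- A tree of slotted queues is compared with a single queue, as in [9].
- The finite-buffer reductions start from alternation [10], as in [4], and from interactive proofs [11], as in [12].

### 1.2 Contributions

For the single-flow model of Section 2, we prove the following.

1. With unbounded buffers, it is undecidable whether a rational bound $B$ is achievable (Theorem 1).
2. One fixed network with unbounded buffers has an optimal stationary policy, but no computable one (Theorem 2).
3. With finite buffers, which is the standing assumption of [1], achievability is EXPTIME-complete. No polynomial-time algorithm evaluates an optimal stationary policy on every network (Theorem 3).
4. Approximation within an inverse-polynomial error is PSPACE-hard. Unless PSPACE = BPP, no polynomial-time controller has regret $\mathrm{poly}(\text{size})\,H^{1-\alpha}$ over $H$ slots for a fixed $\alpha>0$, even if it knows the underlay (Theorem 4).

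Thus the decomposition of [1] cannot be completed to an exact polynomial-time method. In the lossless model that its finite buffers approximate, it cannot be completed to an exact algorithm at all.

The main difficulty is to make a free controller run a computation faithfully. Packets carry no labels, and any packet may be diverted at random, so the source must be allowed to abandon a damaged computation. It must not be able to abandon an undamaged one. We arrange that a diverted packet creates one unit of slack at a shared bottleneck, and that abandoning consumes one unit.

Section 2 gives the model. Section 3 builds the underlay in three layers and proves Theorems 1 and 2. Section 4 treats finite buffers, approximation and learning. The longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 System Model

*Network:* There is one source, one destination, a finite set of ingress links, and a finite set $E$ of underlay links. Each $\ell\in E$ has a FIFO buffer and a constant integer capacity $C_\ell\ge1$. A packet leaving an ingress or underlay link $\ell$ moves to an underlay link or to the destination. It does so according to rational probabilities $P(\ell,\cdot)$, independently of everything else.

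*Actions:* Exactly $r$ packets arrive in each slot $t=1,2,\ldots$. The source must assign each of them to an ingress link. This assignment is its *action*. We adopt the timing convention that an ingress link forwards its packets within the slot. The underlay link that a packet then joins is its *first hop*.

*Underlay operation:* Link $\ell$ transmits $\min\{Q_\ell(t),C_\ell\}$ packets in slot $t$. If $A_\ell(t)$ packets are routed to it in that slot, then
$$Q_\ell(t+1)=\min\{Q_{\max},\,(Q_\ell(t)-C_\ell)^++A_\ell(t)\},\qquad \boldsymbol Q(1)=0 .$$
The buffer size $Q_{\max}$ is an integer or $\infty$.

*Policies:* The source knows the network and the entire past, including $\boldsymbol Q(t)$, and may randomize. A policy is *stationary* if the distribution of its action depends only on $\boldsymbol Q(t)$. With one flow, the deterministic stationary policies are the decentralized policies of [1].

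### 2.2 Objective: Decide Whether the Bound $B$ Can Be Met

Let $\|\boldsymbol Q\|=\sum_\ell Q_\ell$. The cost of a policy $\pi$ and the optimal cost are
$$\bar Q_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi\|\boldsymbol Q(t)\|,\qquad \bar Q^\star=\inf_\pi\bar Q_\pi .$$
The *achievability problem* asks, for a given network and rational $B$, whether $\bar Q^\star\le B$. This is problem (1)–(2) of [1]. In every positive instance that we construct, the infimum is attained.

**Remark 1.** We specify networks by their links and routing probabilities. To draw one of our networks as a simple directed graph, give each ingress link its own head node and insert a link of capacity $r$ before each possible first hop. Every packet is then delayed by one further slot, which adds $r$ to the cost.

## 3 Underlay Design

The rule layer makes certain actions costly. The counter layer stores integers and has an exactly computable baseline cost. The command layer specifies rules under which this baseline can be attained only by running a counter machine forever.

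In all our networks, only the first hop is random. A link is *wide* if its capacity is $2r$. No packet will ever wait at a wide link.

### 3.1 Rule Layer

A *rule system* consists of the following data.

- The ingress links are partitioned into $r$ *roles*.
- A symmetric *conflict* relation on ingress links contains every pair $e,e'$ with the same role, including $e=e'$.
- There is a finite set of *signals*. Signal $\sigma$ *forbids* a set $F_\sigma$ of ingress links, all of one role.
- Each ingress link either has a distribution on the signals that it *emits*, or emits nothing. All links that can emit a given signal have the same role.

We implement these data as follows. There is a wide *void link* leading to the destination, and a wide *blank link* leading to the void link. Each conflict $\{e,e'\}$ has a unit-capacity *check link* $k_{e,e'}$. Each signal $\sigma$ has a wide link, also called $\sigma$, leading to a unit-capacity check link $k_\sigma$. Check links lead to the destination.

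A packet that enters this layer from ingress link $e$ takes one of three first hops.

- With probability $s\in(0,1)$, it joins a signal link drawn from the distribution of $e$, or the blank link if $e$ emits nothing.
- With probability $(1-s)/100$, it joins a uniformly chosen link among the $k_{e,e'}$ and the $k_\sigma$ with $e\in F_\sigma$.
- Otherwise, it joins the void link.

Let $\theta$ be the least positive probability of an individual first hop in this description, and put $\delta=\theta^2/4$.

A signal is *present* in slot $t$ if $Q_\sigma(t)>0$. An action is *legal* if no two of its packets use conflicting links and none uses a link forbidden by a present signal. A legal action has exactly one packet of each role.

**Lemma 1.** *Let $Q_{\max}>2r$. Suppose each packet enters the rule layer independently with probability $q\ge1/2$. Let $G(t)$ be the number of packets in the layer, and let $N_T$ be the number of illegal actions in slots $1,\ldots,T$. Every policy satisfies*
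$$\sum_{t=1}^{T+2}\mathbb E\,G(t)\ \ge\ rq(1+s)T+\delta\,\mathbb EN_T. \tag{1}$$
*If all actions are legal, then $\mathbb E\,G(t)\le rq(1+s)$ for every $t$.*

*Proof.* A packet that enters the layer visits $1+s$ links on average, whatever its ingress link. Each link receives at most $2r$ packets per slot, so
$$Q_\ell(t+1)\ge A_\ell(t)+\mathbf 1\{Q_\ell(t)>C_\ell\}.$$
After an illegal action in slot $t$, some check link holds at least two packets at time $t+1$ with probability at least $(q\theta)^2\ge\delta$. Indeed, two conflicting packets can meet at $k_{e,e'}$, and a forbidden packet can meet the previous slot's signal packet at $k_\sigma$. Summing over $t\le T+1$ gives (1).

If all actions are legal, each check link receives at most one packet per slot, so no packet waits. ∎

### 3.2 Counter Layer

For the rest of Section 3, let $r=10$, $s=1/100$ and $Q_{\max}=\infty$.

The counter layer has seven *entry links*: unit-capacity links $1,\ldots,6$ and a wide bypass. All seven lead to a *bottleneck* of capacity 2, which leads to the destination. Each ingress link is *aimed* at one entry link. With probability $p$, a packet is *delivered* to that entry link. With probability $q=1-p$, it enters the rule layer instead.

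The ingress links are the pairs (command, role), for a finite set of *commands* given in Section 3.3. Two ingress links conflict unless they have the same command and different roles. A legal action therefore plays one command. Every command aims roles 1 and 2 at a common link $g\in\{4,5,6\}$. We call these two packets the *pair*.

Suppose that in slot $t$, link $j$ is delivered $m_j(t)$ packets and the bypass is delivered $a_0(t)$. The totals $a(t)=a_0(t)+\sum_jm_j(t)$ are i.i.d. $\mathrm{Bin}(10,p)$ under every policy. Writing $Q_{\rm bn}$ for the bottleneck queue, define
$$x_j(t)=(Q_j(t+1)-1)^+,\qquad X(t)=\sum_{j=1}^6x_j(t),\qquad W(t)=X(t)+(Q_{\rm bn}(t+2)-2)^+ .$$
These are functions of $\boldsymbol Q(t+1)$, so the source knows them when it next acts. We call link $j$ *empty* if $x_j=0$. With primes denoting values after a slot,
$$x_j'=(x_j+m_j-1)^+,\qquad W'=\max\{X',\,W+a-2\}. \tag{2}$$

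We compare $W$ with a reference queue $V$, defined by $V(0)=0$ and
$$V'=(V+a-2)^++\mathbf 1\{V=0,\ \text{the action is legal, and exactly the pair is delivered}\}. \tag{3}$$
Delivery of the pair forces $X'\ge1$. Hence $W\ge V$ at all times, by induction.

Slot $t$ is a *fault* if its action is illegal or if $W(t)>V(t)$. The next lemma, proved in Appendix A, reduces achievability to the avoidance of faults.

**Lemma 2.** *From the rule system, one can compute rationals $p\in(0,1/20]$ and $B$ with the following properties. Every policy satisfies $\mathbb P(V(t)=0)\ge1/2$ for all $t$, and*
$$\bar Q_\pi\ \ge\ B+\frac\delta2\,\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P_\pi(\text{slot }t\text{ is a fault}). \tag{4}$$
*A policy that never faults has cost $B$.*

The pair is needed because a queue at a unit link of an otherwise empty layer wastes bottleneck capacity. The rules force such a queue to form occasionally, and $B$ includes its cost. That queue will start the computation.

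### 3.3 Command Layer

A *machine* is a finite directed graph with an initial node $u_0$ and two counters $v_1,v_2\ge0$.

- Each edge is labelled $\mathrm{inc}_j$, $\mathrm{dec}_j$, $\mathrm{zero}_j$ or $\mathrm{skip}$, where $j\in\{1,2\}$. The first two labels change $v_j$ by $+1$ and $-1$.
- A $\mathrm{dec}_j$ edge is enabled when $v_j\ge1$, and a $\mathrm{zero}_j$ edge when $v_j=0$. The other edges are always enabled.
- Each node is a *choice node* or a *chance node*. A chance node has at least one outgoing edge, and only inc and skip edges.

A *run* follows enabled edges. A configuration $(u,v_1,v_2)$ is *live* if a player who selects the edges at choice nodes can continue the run forever, whichever edges are selected at chance nodes. We add a skip edge $\tau_0$ from a new node into $u_0$.

A command consists of a *name* and the link $g\in\{4,5,6\}$ for its pair. The name aims up to six further packets, using roles $3,\ldots,8$, as shown in Table 1. All remaining roles are aimed at the bypass.

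Only role 10 emits signals. Each signal is a *menu*, which is a set of names. It forbids the role-1 link of every command whose name is outside the menu. A command emits its menus with equal probabilities.

Let $\Pi=\{\mathrm{audit}(J,1):J\subseteq\{1,2\}\}$. For a node $u$, define a list of menus $\mathrm{Next}(u)$:

- If $u$ is a choice node, the list has the single menu $\Pi\cup\{\text{edges leaving }u\}$.
- If $u$ is a chance node, it has one menu $\Pi\cup\{\tau\}$ for each edge $\tau$ leaving $u$.

**Table 1.** Names and menus. In addition, every command with pair link $g$ has the menu $\{\mathrm{start},\mathrm{pass}_g\}$.

| Name | Packets aimed at links $(1,2,3)$ | Menus |
|---|---|---|
| idle | none | |
| $\mathrm{pass}_i$, $i\in\{4,5,6\}$ | none, but one at link $i$ | |
| start | $(2,2,2)$ | $\{\tau_0,\mathrm{hold}_1,\mathrm{hold}_2,\mathrm{hold}_3\}$ |
| $\mathrm{inc}_1$ or $\mathrm{inc}_2$ edge into $u$ | $(2,1,1)$ or $(1,2,1)$ | $\mathrm{Next}(u)$ |
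| skip edge into $u$ | $(1,1,2)$ | $\mathrm{Next}(u)$ |
| $\mathrm{dec}_1$ or $\mathrm{dec}_2$ edge into $u$ | $(0,1,3)$ or $(1,0,3)$ | $\mathrm{Next}(u)$ and $\Pi\cup\{\mathrm{audit}(\{1,2\},0)\}$ |
| $\mathrm{zero}_j$ edge into $u$ | $(1,1,2)$ | $\mathrm{Next}(u)$ and $\Pi\cup\{\mathrm{wait}_j\}$ |
| $\mathrm{wait}_j$, $j\le2$ | none | $\{\mathrm{hold}_j\}$ |
| $\mathrm{hold}_j$, $j\le3$ | one at link $j$ | $\{\mathrm{hold}_j\}$ |
| $\mathrm{audit}(J,c)$, $J\subseteq\{1,2\}$, $c\in\{0,1\}$ | $(\mathbf 1\{1\notin J\},\mathbf 1\{2\notin J\},2\lvert J\rvert+c)$ | $\{\mathrm{audit}(J',0):J'\subseteq J\}$ |

During a faithful computation, $x_j=v_j+1$ for $j=1,2$, and the *slack*
$$Z=W+1-2X$$
equals zero. If one of an edge's four packets is not delivered, the slack becomes positive. The source can then leave through an audit in $\Pi$, which consumes one unit. The other audits and the hold commands expose the use of a disabled edge.

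The following two lemmas make this precise. They are proved in Appendices B and C.

**Lemma 3.** *If $(u_0,0,0)$ is live, then some deterministic stationary policy never faults.*

A *script* is a rule that selects the first hops in each slot, after seeing the actions so far, from the outcomes of positive probability.

**Lemma 4.** *Fix a computable rule for selecting edges at chance nodes, and suppose $W(t)=0$. There is a computable script, starting in slot $t+1$, under which every infinite sequence of actions does one of the following:*

- *It produces a fault.*
- *From slot $t+3$ on, it plays $\tau_0$ and then an infinite run from $(u_0,0,0)$ that obeys the selection rule.*

### 3.4 Combining the Three Layers

**Theorem 1** [Undecidability]. *With unbounded buffers, the single-flow achievability problem is undecidable. It remains undecidable for networks with all of the following properties:*

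- *Exactly ten packets arrive per slot, and capacities lie in $\{1,2,20\}$.*
- *Every route has at most two underlay links, and only the first hop is random.*
- *Every underlay link has utilization at most $1/2$ under every policy.*

*Proof.* It is undecidable whether a deterministic two-counter program halts from zero counters [13]. Write such a program as a machine with choice nodes only. A conditional decrement becomes a zero edge and a dec edge, and the halting instruction has no outgoing edge. Construct the network above, with $p$ and $B$ from Lemma 2.

If the program does not halt, Lemmas 2 and 3 give $\bar Q^\star=B$.

Suppose it halts. Then no infinite run exists, so every action sequence faults under the script of Lemma 4. There are finitely many actions, and the history before the script matters only through the set of present signals. By König's lemma, the fault occurs within some fixed number $N$ of slots.

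If $V(t)=0$, then either slot $t$ is a fault or $W(t)=0$. Let $\theta_1$ be the least positive first-hop probability in the network. Under any policy and for any $t$, slots $t,\ldots,t+N$ contain a fault with probability at least $\theta_1^{10N}/2$. By (4),
$$\bar Q^\star\ge B+\frac{\delta\,\theta_1^{10N}}{4(N+1)}>B .$$

It remains to check the utilizations. The mean arrival rate is at most $10p\le1/2$ at every link of the counter layer, at most $1/5$ at a check link, and at most 10 at a wide link. ∎

To pass from values to policies, let $\boldsymbol Q^\circ$ be the state with $r$ packets at the void link and no others.

**Lemma 5.** *Consider one of our networks for which (4) holds. If a stationary policy has cost at most $B$, then it almost surely never faults when started from $\boldsymbol Q^\circ$.*

*Proof.* By Markov's inequality, the time average of $\mathbb P(\|\boldsymbol Q(t)\|\le2B)$ has lower limit at least $1/2$. From any such state, the network reaches $\boldsymbol Q^\circ$ if all packets take the void link for a bounded number of slots. Thus $\boldsymbol Q^\circ$ is visited with positive frequency.

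At $\boldsymbol Q^\circ$ we have $W=V=0$, so the probability of a fault a given number of slots later is the same at every visit. If this probability were positive, faults would have positive frequency, contradicting (4). ∎

Call a stationary policy *computable* if some algorithm, given a state, returns an action that the policy takes there with positive probability. This includes randomized policies whose probabilities are uniformly computable.

**Theorem 2** [No computable optimal policy]. *There is a fixed network, with unbounded buffers and the properties listed in Theorem 1, that has an optimal deterministic stationary policy but no computable optimal stationary policy.*

*Proof.* Let $\varphi_n$ be the $n$th partial computable function. By Minsky's simulation [13], there is a deterministic two-counter program with two halting instructions $h_0,h_1$ that, started from $(2^n,0)$, reaches $h_i$ exactly when $\varphi_n(n)=i$.

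Let $u_0$ be a chance node with an $\mathrm{inc}_1$ loop and a skip edge to a choice node. There the player selects a bit $i$ and enters copy $i$ of the program. In copy $i$, the node $h_i$ has no outgoing edge, while $h_{1-i}$ has a skip loop.

From any counter values, the program reaches at most one of $h_0,h_1$. Hence $(u_0,0,0)$ is live, and Lemmas 2 and 3 give an optimal policy of cost $B$.

Suppose a computable stationary policy has cost $B$. Given $n$, simulate it from $\boldsymbol Q^\circ$ against the script of Lemma 4, taking the loop $2^n$ times. By Lemma 5 no fault occurs. The policy therefore selects a bit $f(n)$ and continues the run forever. Thus $f$ is total and computable, and $\varphi_n(n)=f(n)$ holds for no $n$. Taking $n$ to be an index of $f$ gives a contradiction. ∎

## 4 Complexity with Finite Buffers and Extensions

Only the rule layer is needed here. We take $q=1$ and $B=r(1+s)$, and a fault now means an illegal action. Inequality (4) follows from Lemma 1, so Lemma 5 still applies.

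A *game machine* is a Turing machine with $n$ tape cells and a given initial configuration. In each step a fair coin is tossed, a player then selects a bit, and the transition depends on both. The accepting state repeats forever. The player loses on entering the rejecting state. Appendix D proves the following.

**Lemma 6.** *Given a game machine and rationals $s,\nu\in(0,1)$, one can construct in polynomial time a rule layer with $r=n+1$. For every $Q_{\max}\in(2r,\infty]$, it has these properties.*

*(a) If the player can avoid rejection for all coin sequences, then $\bar Q^\star=B$.*

*(b) Suppose every strategy is rejected within $T$ steps with probability at least $\eta$. Then, under every policy, any $T+2$ consecutive slots contain an illegal action with probability at least*
$$s\nu\,\big(s^r(1-\nu)\big)^T\eta .$$

### 4.1 Exact Solution

**Theorem 3** [Finite buffers]. *With a finite $Q_{\max}$ given as part of the input, the single-flow achievability problem is EXPTIME-complete. Hardness holds with at most two underlay links per route and all integers written in unary. Moreover, no polynomial-time algorithm computes, on every finite-buffer network, the actions of an optimal stationary policy.*

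*Proof.* The problem is a finite average-cost Markov decision process whose transition table can be written in exponential time. Its optimal cost is given by a linear program of size polynomial in that table [14, Ch. 9]. Hence the problem is in EXPTIME.

Every EXPTIME language is decided by a polynomial-space alternating machine that halts on all branches [10]. Use the player's bits for existential moves and the coins for universal moves, and apply Lemma 6 with $s=\nu=1/2$. An accepted input gives $\bar Q^\star=B$. For a rejected input, part (b) applies with some finite $T$ and $\eta=2^{-T}$, so (4) gives $\bar Q^\star>B$.

For the last claim, let the player's first bit select between alternating machines for the language and for its complement. Now $\bar Q^\star=B$ for every input. Simulate an optimal stationary policy from $\boldsymbol Q^\circ$. Emit the reset signal of Appendix D in the first slot, and the signals of the initial configuration in the second. The third action contains the player's first bit.

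A wrong bit would lead to an illegal action with positive probability, contrary to Lemma 5. Three evaluations of the policy therefore decide the language. Since $\mathrm P\ne\mathrm{EXPTIME}$, the claim follows. ∎

### 4.2 Approximation and Online Learning

The gap in Theorem 3 can be extremely small. Interactive proofs give an inverse-polynomial gap. Define the *regret* over $H$ slots as $\sum_{t\le H}\mathbb E\|\boldsymbol Q(t)\|-H\bar Q^\star$.

**Theorem 4** [Approximation and regret]. *Consider single-flow networks with at most two underlay links per route, integers written in unary, and $Q_{\max}=2r+1$.*

*(a) Given also $B$ and an integer $k$ in unary, it is PSPACE-hard to distinguish $\bar Q^\star=B$ from $\bar Q^\star\ge B+1/k$.*

*(b) Fix $\alpha>0$. Suppose a randomized controller is given the network, acts in slot $t$ in time polynomial in $t$ and the network size, and has regret at most $\mathrm{poly}(\text{size})\,H^{1-\alpha}$ on all these networks. Then $\mathrm{PSPACE}=\mathrm{BPP}$.*

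*Both statements also hold with $Q_{\max}=\infty$.*

*Proof.* Every PSPACE language has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [11]. Its verifier is a game machine with polynomial $n$ and $T$, and with $\eta=1/2$ on negative instances.

Take $s=1-1/(4rT)$ and $\nu=1/(4T)$. The probability in Lemma 6(b) is then at least $1/(32T)$, and $1/\delta$ is polynomially bounded. Put $k=\lceil32T(T+2)/\delta\rceil$. On a negative instance, (1) shows that every policy satisfies
$$\sum_{t=1}^{H+2}\mathbb E\|\boldsymbol Q(t)\|\ge(B+1/k)H\qquad\text{whenever }T+2\text{ divides }H. \tag{5}$$
On a positive instance $\bar Q^\star=B$. This proves (a).

For (b), choose a polynomially large multiple $H$ of $T+2$ for which the regret guarantee bounds the left side of (5) by $(B+1/(2k))H$ on positive instances. The total cost of a run is polynomially bounded. Polynomially many simulations of the controller therefore distinguish the two cases with high probability. ∎

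Part (b) applies to every polynomial-time method, including Q-learning with a neural network of polynomial size.

## 5 Conclusions

Decomposing an overlay routing problem by flows does not remove its computational difficulty. For one flow on a known static underlay, exact achievability is undecidable with unbounded buffers and EXPTIME-complete with finite buffers. These bounds do not depend on heavy traffic, long routes or hidden state.

Our results do not exclude asymptotic convergence on a fixed finite-buffer network, or efficient approximation within a constant factor. The constructions use slotted service and randomized first hops. We leave open whether undecidability persists with deterministic underlay routes, or with Poisson arrivals and exponential service.

## Appendix A: Proof of Lemma 2

*Choice of $p$.* For a rational $y\in(0,1)$, put
$$z=-y^5,\qquad p=\frac{1-y}{1+y^5},\qquad d=2-10p .$$
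Then $q+pz=y$, so $\mathbb Ez^{a-2}=y^{10}/z^2=1$. For $y$ near 1 and integers $v$, define
$$h(v)=\frac{v^2+\beta v}{2d}+\gamma z^v .$$
For any $\beta,\gamma$ and any $v$,
$$v+\mathbb Eh(v+a-2)-h(v)=\mu,\qquad\text{where }\mu=\frac{\mathbb E(a-2)^2-\beta d}{2d}. \tag{6}$$
We choose $\beta,\gamma$ to solve the two linear equations
$$h(-1)=h(0),\qquad h(-2)-h(0)=(p/q)^2\Delta,\qquad\text{where }\Delta=h(1)-h(0). \tag{7}$$

At $y=1$ this system is nonsingular, with $\beta=2$, $\gamma=-1/8$ and $\Delta=1$. By continuity, every rational $y<1$ sufficiently close to 1 gives a unique rational solution with
$$|\Delta|\le2,\qquad p\le1/20,\qquad 4p^2\le\delta .$$
Such a $y$ can be found by search. Set
$$B=10q(1+s)+20p+\mu .$$

*The reference queue.* By (3), $V'\le(V+a-1)^+$. Thus $V$ is dominated by an initially empty unit-capacity queue with bounded i.i.d. input of mean $10p\le1/2$. Consequently $\mathbb P(V(t)=0)\ge1/2$, and $\mathbb EV(t)^2$ is bounded uniformly in $t$ and in the policy.

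Conditionally on the past and the current action, we claim that
$$V+\mathbb Eh(V')-h(V)=\mu-p^2q^8\Delta\cdot\mathbf 1\{V=0,\ \text{the action is illegal}\}. \tag{8}$$
For $V\ge2$ this is (6). For $V=1$ it follows from (6) and $h(-1)=h(0)$. For $V=0$ and a legal action, (7) gives
$$\mathbb Eh(V')-\mathbb Eh(a-2)=q^{10}\big(h(0)-h(-2)\big)+p^2q^8\Delta=0 .$$
For an illegal action the last term is absent. This proves (8).

Summing (8), and using the second-moment bound and $p^2|\Delta|\le\delta/2$, we obtain
$$\Big|\sum_{t=1}^T\mathbb EV(t-1)-\mu T\Big|\le\frac\delta2\,\mathbb EN_T+O(1). \tag{9}$$

*The total cost.* Let $D(t)$ be the number of packets at the seven entry links. Then
$$D(t+1)=X(t-1)+a(t),\qquad Q_{\rm bn}(t+2)=W(t-1)+a(t)-X(t).$$
Sum these identities and use $0\le X(T)\le D(T+2)$. This gives
$$\sum_{t=1}^{T+1}\big(D(t)+Q_{\rm bn}(t)\big)\ \le\ \sum_{t=1}^T\big(W(t-1)+2a(t)\big)\ \le\ \sum_{t=1}^{T+2}\big(D(t)+Q_{\rm bn}(t)\big). \tag{10}$$
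Combining (1), (9) and (10),
$$\sum_{t=1}^{T+2}\mathbb E\|\boldsymbol Q(t)\|\ge BT+\frac\delta2\,\mathbb EN_T+\sum_{t=1}^{T-1}\mathbb P\big(W(t)>V(t)\big)-O(1),$$
which proves (4).

A policy without faults has $N_T=0$ and $W=V$. Equation (9), the first inequality in (10), and the last assertion of Lemma 1 then give cost at most $B$. ∎

## Appendix B: Proof of Lemma 3

Let $J_x=\{j\in\{1,2\}:x_j\ge1\}$. The policy selects a name according to the menu that is present.

1. If there is no menu, it plays idle.
2. From $\{\mathrm{start},\mathrm{pass}_g\}$, it plays start if $x_g=W=1$, and $\mathrm{pass}_g$ otherwise.
3. From $\{\tau_0,\mathrm{hold}_1,\mathrm{hold}_2,\mathrm{hold}_3\}$, it plays $\mathrm{hold}_j$ if some link $j\le3$ is empty, and $\tau_0$ otherwise.
4. From $\{\mathrm{hold}_j\}$, it plays $\mathrm{hold}_j$.
5. From $\{\mathrm{audit}(J',0):J'\subseteq J\}$, it plays $\mathrm{audit}(J_x,0)$.
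6. From a menu containing $\Pi$, it plays $\mathrm{audit}(J_x,1)$ if $Z\ge1$. If $Z=0$, it plays a name outside $\Pi$. In the menu $\mathrm{Next}(u)$ of a choice node, it takes an edge that is enabled at $(u,x_1-1,x_2-1)$ and leads to a live configuration.

It aims the pair at an empty link in $\{4,5,6\}$ at which no pass packet is aimed. Ties are broken in a fixed order, and the policy is arbitrary in unreachable states.

We prove by induction that these choices exist and are legal, that $W=V$ and $Z\ge0$, and that the following conditions hold.

- **(I1)** We have $x_4,x_5,x_6\le1$. Of these links, only the targets of the last pair and of a pass packet in the last slot can be nonempty.
- **(I2)** After $\mathrm{wait}_j$ or $\mathrm{hold}_j$, link $j$ is empty. After $\mathrm{audit}(J,c)$, we have $J_x\subseteq J$. After start, $x_1,x_2,x_3\le1$.
- **(I3)** After an edge into $u$, if $Z=0$, then $x_1,x_2,x_3\ge1$ and $(u,x_1-1,x_2-1)$ is live. If that edge was $\mathrm{zero}_j$, then also $x_j=1$.

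A pass packet is aimed at the previous pair's link. Hence (I1) always leaves a link available for the new pair, and (2) preserves (I1). Conditions (I2) and (I3) ensure that the prescribed name is available.

*A sufficient condition.* For the coming slot, put
$$\kappa_j=2\cdot\mathbf 1\{x_j+m_j\ge1\}-m_j,\qquad \widetilde Z=Z-2+a_0+\sum_{j=1}^6\kappa_j .$$
By (2),
$$\widetilde Z=(W+a-2)+1-2X'\le Z'. \tag{11}$$
Note that $\kappa_j\ge0$ whenever $m_j\le2$. Also, $\kappa_j=2$ for a nonempty link that receives nothing.

To obtain $W'=V'$ and $Z'\ge0$, it suffices that one of the following holds.

- $X'=0$. Then $W'=(W+a-2)^+=V'$ and $Z'\ge1$.
- $X'\ge1$ and $\widetilde Z\ge0$. Then $W+a-2\ge2X'-1\ge X'$, so $W'=V'=W+a-2$.
- $W=0$ and exactly the pair is delivered. Then $W'=V'=X'=1$.

*Verification.* We check each command that the policy can play.

(a) *Commands that aim only at empty links, with at most one packet per link apart from the pair.* These are idle, wait, hold, $\mathrm{audit}(\emptyset,0)$, a pass to an empty link, and $\mathrm{audit}(\emptyset,1)$ when $x_3=0$. If $X\ge1$, some nonempty link receives nothing, so $\widetilde Z\ge Z$. If $X=0$ and $X'\ge1$, then the pair was delivered and $X'=1$. In that case $\widetilde Z=W+a-3$, which is nonnegative unless $W=0$ and $a=2$.

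(b) *$\mathrm{pass}_g$ with $x_g=1$.* Here $W\ge2$ and $\kappa_g\ge1$. If another link is nonempty, then $\widetilde Z\ge Z$. Otherwise $Z=W-1\ge1$, and $\widetilde Z\ge Z-1\ge0$.

(c) *start.* Link $g$ is the only nonempty link, and it receives nothing. Every other unit link receives at most two packets. Thus $\widetilde Z\ge Z$.

(d) *An edge.* Links 1, 2 and 3 are nonempty. If $i$ of the edge's four packets are not delivered, then $\kappa_1+\kappa_2+\kappa_3=2+i$, so $\widetilde Z\ge Z+i$. If $Z'=0$, then (11) forces $i=0$. In that case $x_1$ and $x_2$ change as the edge prescribes, and $x_3$ does not decrease. The selected edge preserves liveness, and $\tau_0$ enters the live configuration $(u_0,0,0)$. This proves (I3).

(e) *The remaining audits.* The policy plays $\mathrm{audit}(J,c)$ only with $J=J_x$ and $Z\ge c$. If $J\ne\emptyset$, the links in $J$ contribute $2|J|$ to $\sum_j\kappa_j$, and $\kappa_3\ge2-2|J|-c$. Hence $\widetilde Z\ge Z-c\ge0$. If $J=\emptyset$, $c=1$ and $x_3\ge1$, then $\kappa_3\ge1$ and $\widetilde Z\ge Z-1\ge0$.

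Finally, (I2) follows from (2). An empty link that receives at most one packet stays empty. The name $\mathrm{wait}_j$ is played only when $x_j=1$, and start only when links 1, 2 and 3 are empty. This completes the induction. ∎

## Appendix C: Proof of Lemma 4

Assume that no fault occurs. Then every action is legal and $W=V$ throughout.

In each slot, the script delivers the packets specified below, makes role 10 emit a specified menu, and sends all other packets to the void link. The pair is delivered only in the first slot. In every later slot, therefore,
$$X'\le W'=(W+a-2)^+ . \tag{12}$$
We first describe two situations in which the script contradicts (12).

*Trap A.* Suppose $x_j\ge1$, and the source plays $\mathrm{hold}_j$, or $\mathrm{audit}(J,c)$ with $j\in\{1,2\}\setminus J$. Deliver only the packet aimed at $j$, and emit the menu listed in Table 1.

Then $x_j$ is unchanged, $W$ falls by one, and every name in the menu recreates the situation. This eventually contradicts $W\ge x_j\ge1$.

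*Trap B.* Suppose $x_3\ge1$, links 4, 5 and 6 are empty, and the source plays $\mathrm{audit}(J,c)$ with
$$Z-c-2\,|\{j\in J:x_j=0\}|\le-1. \tag{13}$$
If a link in $\{1,2\}\setminus J$ is nonempty, use Trap A. Otherwise, deliver exactly the $a=2|J|+c$ packets aimed at link 3, and emit the menu listed in Table 1.

We have $W+a\ge2$ and $x_3'\ge1$. This is immediate if $a\ge1$. If $a=0$, then $X=x_3$, and (13) gives $2X\ge W+2\ge X+2$, so $W\ge x_3\ge2$.

It follows that $W'=W+a-2$, so equality holds in (11). Thus $Z'$ equals the left side of (13), and every name in the menu again satisfies the hypotheses of Trap B.

Unless Trap A intervenes, links 1 and 2 receive nothing and eventually become empty. From then on, $X'=X+a-1$ while $W'=W+a-2$. So $W-X$ falls by one in every slot, which contradicts (12).

*Starting the computation.* In slot $t+1$, deliver exactly the pair and emit $\{\mathrm{start},\mathrm{pass}_g\}$. Now $x_g=W=1$.

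If the source next plays $\mathrm{pass}_g$, deliver only its pass packet. Then $X'=1$ and $(W+a-2)^+=0$, contradicting (12). So the source plays start. Deliver its six packets and emit the menu in Table 1. This gives
$$(x_1,\ldots,x_6)=(1,1,1,0,0,0),\qquad W=5,\qquad Z=0 .$$
Each $\mathrm{hold}_j$ now leads to Trap A, so the source plays $\tau_0$.

*Continuing the computation.* Whenever the source plays an edge, deliver exactly its four packets. Links 1, 2 and 3 are nonempty before that slot, so $X$ rises by one and $W$ by two. Hence $Z$ remains zero. Also $x_3$ remains positive. Any name in $\Pi$ therefore leads to Trap B.

Let $v_j=x_j-1$, for $j=1,2$, be the counter values before the edge. There are three cases.

- *The edge is $\mathrm{dec}_j$ and $v_j=0$.* Then $x_j'=0$. Emit $\Pi\cup\{\mathrm{audit}(\{1,2\},0)\}$. Every name in this menu satisfies (13), so Trap B applies.
- *The edge is $\mathrm{zero}_j$ and $v_j\ge1$.* Then $x_j'\ge2$. Emit $\Pi\cup\{\mathrm{wait}_j\}$, so that the source must play $\mathrm{wait}_j$. Deliver nothing in that slot and emit $\{\mathrm{hold}_j\}$. Link $j$ is still nonempty, so Trap A applies.
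- *The edge is enabled and enters node $u$.* Then $(x_1'-1,x_2'-1)$ are the correct new counter values. Emit the menu of $\mathrm{Next}(u)$, using the selection rule if $u$ is a chance node. The source must play one of its edges.

Only the third case is consistent with the absence of faults. The edges played therefore form an infinite run that obeys the selection rule. ∎

## Appendix D: Proof of Lemma 6

*Construction.* A *header* is either the word reset or a tuple
$$(\text{state},\ \text{head position},\ \text{scanned symbol},\ \text{coin},\ \text{bit})$$
whose transition does not enter the rejecting state.

Role $i\le n$ has an ingress link $(i,\xi,b)$ for each header $\xi$ and tape symbol $b$. If $i$ is the head position of $\xi$, we require $b$ to be its scanned symbol. The *control role* $n+1$ has one ingress link for each header. Two links conflict if they have the same role or different headers.

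Link $(i,\xi,b)$ emits the signal $(i,b')$, where $b'$ is the content of cell $i$ after the step $\xi$. If $\xi$ is reset, then $b'$ is the initial content of that cell. The signal forbids the role-$i$ links whose header is not reset and whose symbol differs from $b'$.

A control link emits the *reset signal* with conditional probability $\nu$. This signal forbids every control link except reset. Otherwise, the link emits the next state, the next head position and a fresh fair coin, using the initial state and position after a reset. That signal forbids reset and every control link whose header disagrees with these three values.

This is a rule system of polynomial size.

*Proof of (a).* The source remembers the current configuration. If the control signal is absent or is the reset signal, it plays reset, which no cell signal forbids. Otherwise, it plays the step prescribed by a winning strategy for the signalled coin, together with the true tape contents. All these actions are legal, so Lemma 1 gives $\bar Q^\star=B$.

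*Proof of (b).* As long as actions are legal, each slot has one packet of each role. We may therefore sample in advance, independently for each slot and role, whether its packet takes the signal route. For the control role, we also sample the reset decision and the coin.

Let $\mathcal E$ be the event that the control packet of slot $t$ emits the reset signal, and that all packets of slots $t+1,\ldots,t+T$ emit signals other than reset. Then
$$\mathbb P(\mathcal E)=s\nu\big(s^r(1-\nu)\big)^T ,$$
and the coins remain fair and independent given $\mathcal E$.

Suppose $\mathcal E$ occurs and all actions in slots $t,\ldots,t+T+1$ are legal. The action in slot $t+1$ is then reset. The next $T$ actions are consecutive non-rejecting steps from the initial configuration, and each bit is chosen without knowledge of later coins. By hypothesis, this has conditional probability at most $1-\eta$. An illegal action therefore occurs with probability at least $\eta\,\mathbb P(\mathcal E)$. ∎
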